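\documentclass{article}
\usepackage{mathptmx,amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\proof}{\noindent Proof:\ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\ }
\newcommand{\cb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Balanced Classical Matrix Products on\\ Swapped and Randomly Wired Dragonflies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Swapped Dragonfly $D3(K,M)$ has $P=KM^2$ routers, each with $K$ global and $M-1$ local ports. When $K$ is a square, Draper multiplies $n\times n$ matrices on it in $4n^2/\sqrt P$ hops. This paper finds how far that cost can be lowered by classical algorithms which divide the $n^3$ scalar products evenly among the routers. All ports may be used at once, memory is unrestricted, the data is evenly distributed, $n^2\ge P$ and $M\to\infty$. Put
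$$\tau=\max\left\{\frac1{(KM)^{5/3}},\ \frac1{(K+M)P^{2/3}},\ \frac1{2^{1/3}KM^{7/3}}\right\}$$
and suppose $\tau n^2\gg\log P$.
\begin{itemize}
\item For every $K$ the least network time is $(3+o(1))\tau n^2$. For $K=M$ this is $(\frac32+o(1))n^2/P$. Dividing the products unevenly saves less than a factor $1.2$.
\item If $M^{2/3}\le K\le\sqrt2M^{3/2}$, no network with the same numbers of routers and ports is asymptotically faster.
\item If $K=o(M)$, every wiring of a Dragonfly gives the same asymptotic time.
\item If $K/M\to\kappa\in(0,\infty)$ and $\sqrt{P\log P}\ll n\ll P^{2/3}$, almost every wiring is slower than the swapped one by a factor of at least $(2+2\kappa)/(2+\kappa)-o(1)$. For $K=M$ the factor is $4/3-o(1)$.
\end{itemize}
The last bound allows placement and routing to be tailored to the wiring. Its proof counts small subtrees of multicast trees and makes no use of a sparse cut.
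\end{abstract}

\section{Introduction}
This paper concerns the first of the four algorithms in \cite{four}, the matrix product. It determines how fast a balanced classical product can be on a Swapped Dragonfly, and shows that for a range of parameters the swap itself gives an advantage.

A \emph{Dragonfly} \cite{kim} here has $KM$ or $KM+1$ drawers. A drawer is a complete graph on $M$ routers, and its links are called local. Every router has $K$ global ports, and any two drawers are joined by exactly one global link. A \emph{wiring} consists of an injection, for each drawer, from the other drawers to its $KM$ global ports. The number of routers is denoted $P$.

The Swapped Dragonfly $D3(K,M)$ of \cite{swp} is one wiring of $KM$ drawers. Its routers are the triples $(c\bmod K,\ d\bmod M,\ p\bmod M)$ and its links are
$$(c,d,p)\stackrel{l}\longleftrightarrow(c,d,p'),\qquad (c,d,p)\stackrel{g}\longleftrightarrow(c',p,d).$$
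A star stands for all values of a coordinate, so $(c,d,*)$ is a drawer. The set $(*,d,p)$ will be called a \emph{column}, and $(*,d,p)\cup(*,p,d)$ the \emph{bundle} $\{d,p\}$. Every global link lies inside a bundle. If $d\ne p$, the bundle is a complete bipartite graph between its two columns.

As in \cite[Section 7]{swp}, every link can carry one word in each direction in one step. A link with a direction is an \emph{arc}. The \emph{network time} $T$ is the number of steps. A router is identified with the node attached to it. Arithmetic and memory are not charged.

The task is to compute $C=AB$ for $n\times n$ matrices, with $n^2\ge P$. Each of the $3n^2$ entries has a \emph{home} router, where it starts or must finish. The homes are arbitrary, except that no router is home to more than $6n^2/P$ entries. A \emph{classical} algorithm follows a schedule independent of the values of the entries. It forms each product $a_{ij}b_{jk}$ at one router, which must hold both factors. That router is said to \emph{use} $a_{ij}$, $b_{jk}$ and $c_{ik}$. A transmitted word is an entry of $A$, an entry of $B$, or a partial sum for one entry of $C$. The algorithm is \emph{balanced} if no router forms more than $(1+o(1))n^3/P$ products.

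All limits are taken as $M\to\infty$, with $K\ge1$ and $n$ depending on $M$ in any way. The notation $x\ll y$ means $x=o(y)$, and
$$q=P^{1/3},\qquad m=n/q.$$
The following two properties of classical algorithms will be used repeatedly.
\begin{enumerate}
\item For each entry $w$ there is a tree $\mathcal T_w$ in the network containing the home and all users of $w$, and no link lies in more than $2T$ of these trees. To obtain $\mathcal T_w$, take the links which carry copies or partial sums of $w$ and choose a spanning tree of the component of the home.
\item If $F$ products involve $\alpha_1,\alpha_2,\alpha_3$ entries of $A,B,C$, then $F^2\le\alpha_1\alpha_2\alpha_3$. This is the Loomis--Whitney inequality \cite{LW}. Consequently $\alpha_1+\alpha_2+\alpha_3\ge3F^{2/3}$.
\end{enumerate}

Section 2 gives a lower bound for $D3(K,M)$ and an algorithm which meets it. Section 3 gives a larger lower bound for almost all wirings, in a range of $K$ and $n$. Earlier work is compared with the results at the end of each section.

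\section{$D3(K,M)$}
The network can be partitioned into drawers, into single routers, or into bundles. In each case a part has at most $h$ routers, and at most $D$ links at any router leave its part.
$$
\begin{array}{lccl}
\textrm{parts}&h&D&(P/h)^{1/3}/(PD)\\[3pt]
\textrm{drawers}&M&K&\tau_1=1/(KM)^{5/3}\\[2pt]
\textrm{routers}&1&K+M&\tau_2=1/((K+M)P^{2/3})\\[2pt]
\textrm{bundles}&2K&M&\tau_3=1/(2^{1/3}KM^{7/3})
\end{array}
$$
Let $\tau=\max(\tau_1,\tau_2,\tau_3)$. In terms of $m$,
\begin{equation}
\tau_1n^2=\frac{M^{2/3}m^2}{KM},\qquad \tau_2n^2=\frac{m^2}{K+M},\qquad \tau_3n^2=\frac{(2K)^{2/3}m^2}{2KM}.\label{eq:tau}
\end{equation}
With $KM+1$ drawers these identities hold up to a factor $1+o(1)$.

\begin{theorem}\label{th:low}
On $D3(K,M)$ every balanced classical algorithm has $T\ge(3-o(1))\tau n^2$, and every classical algorithm has $T\ge(4^{2/3}-o(1))\tau n^2$. The same bounds hold with $\tau_1$ in place of $\tau$ on every Dragonfly, and with $\tau_2$ in place of $\tau$ on every network of $P$ routers of degree at most $K+M$.
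\end{theorem}
\proof
Take one of the three partitions. In each of them $P/h\to\infty$. Suppose that part $X$ forms $F_X$ products and uses $u_X$ entries. A tree which meets $t$ parts has at least $t-1$ links between parts. There are at most $PD/2$ such links in the network, so property 1 gives
\begin{equation}\sum_Xu_X\le PDT+3n^2.\label{eq:cross}\end{equation}
For a balanced algorithm $F_X\le(1+o(1))hn^3/P$. By property 2,
$$\sum_Xu_X\ge3\sum_XF_X^{2/3}\ge\frac{3n^3}{\max_X F_X^{1/3}}\ge(3-o(1))n^2(P/h)^{1/3}.$$
Together with (\ref{eq:cross}) this proves the first bound.

For the second, put $Z=h(DT+6n^2/P)$. Suppose that $X$ uses $x$ entries of $A$ and $B$, and $y$ entries of $C$. Unless its home is in $X$, each of the former must enter $X$, and a partial sum of each of the latter must leave $X$. Hence $x,y\le Z$, and property 2 gives
$$F_X\le\tfrac12x\sqrt y=\tfrac12\sqrt x\sqrt{xy}\le\tfrac14\sqrt Z\,u_X.$$
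The right side of (\ref{eq:cross}) is at most $PZ/h$. Summing over $X$ yields $n^3\le PZ^{3/2}/(4h)$, that is,
$$PDT+6n^2\ge4^{2/3}n^2(P/h)^{1/3}.$$
The partition into drawers exists in every Dragonfly, and the partition into routers exists in every network.
\qed

To meet the constant $3$, almost every word crossing a bottleneck link must be one that the lower bound counts. Moving the data to the routers which do the final distribution must therefore have negligible cost on those links.

\begin{theorem}\label{th:up}
On $D3(K,M)$ there is a balanced classical algorithm with $T=O(\tau n^2+\log P)$. If $\tau n^2\gg\log P$, there is one with $T\le(3+o(1))\tau n^2$. If $K=o(M)$, both statements hold on every Dragonfly.
\end{theorem}
\proof
By passing to subsequences, assume that $K/M$ has a limit in $[0,\infty]$.

\step{The grid.} A set $Q$ of size $(1-o(1))q$ will be chosen, and $|Q|^3$ \emph{active} routers will be identified with the points of $Q^3$. Split $\{1,\dots,n\}$ into nearly equal intervals indexed by $Q$. The router $(x,y,z)$ forms the products $a_{ij}b_{jk}$ with $i,j,k$ in intervals $x,y,z$. Since $m\to\infty$, this is balanced. A router uses at most
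$$s=\lceil n/|Q|\rceil^2=(1+o(1))m^2$$
entries of each matrix.

Call a set $X$ of routers a \emph{cube} if its active routers form a product of three subsets of $Q$ of equal size, possibly zero. A cube uses at most $|X|^{2/3}s$ entries of each matrix. The set $Q$ will be a product of several factors. A point of $Q^3$ is then a list of \emph{labels}, one triple from each factor. Fixing some labels and letting the others vary produces a cube. Write $\cb{x}=\{1,\dots,\lfloor x^{1/3}\rfloor\}$. To \emph{label} $x$ objects means to match as many as possible with the triples in $\cb{x}^3$. As $x\to\infty$ only $o(x)$ are left over. A router with a missing label is inactive.

It is enough to solve the following problem for each of the three matrices: send every entry from its home to all its users. For $A$ and $B$ this is what is needed. For $C$, keep only one earliest arrival of each entry at each router other than its home. This leaves a tree for each entry, with times increasing away from the home. Run that schedule backwards, each router adding its own products to the sums it receives. The three schedules are performed one after another.

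\step{From loads to schedules.} Suppose the entries of a matrix choose random routes independently. A route consists of eight stages, each a set of arcs whose tails already hold the entry. The \emph{load} of an arc is its expected number of uses, over all entries and stages. Suppose every load is at most $\Lambda$.

Give each entry an independent uniform delay in $\{1,\dots,r\}$, where $r\le P$. An entry with delay $j$ performs stage $i$ in frame $i+j$. The traffic on one arc in one frame is a sum of independent zero-one variables, with total mean at most $\Lambda/r$. There are $r+7$ frames and fewer than $P^2$ arcs. By Chernoff's bound, in some outcome all these sums are at most $\Lambda/r+O(\sqrt{(\Lambda/r)\log P}+\log P)$. Executing the frames in order takes
$$(1+7/r)\left(\Lambda+O\big(\sqrt{\Lambda r\log P}+r\log P\big)\right)$$
steps without link conflicts. For $r=1$ this is $O(\Lambda+\log P)$. If $\Lambda\gg\log P$ and $r\to\infty$ slowly, it is $(1+o(1))\Lambda$. It remains to find routes with $\Lambda=(1+o(1))\tau n^2$. A load of $o(\tau n^2)$ will be called negligible.

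\step{Routing through a hub.} The minimal route between routers in different drawers consists of a first local hop, the global link between the drawers, and a last local hop. Hops which do not move are omitted. A route inside one drawer is a single hop and is counted as a last hop.

Each entry $w$ will have a \emph{target set} $R_w$, which may be random. Independently it picks a uniformly random router, its hub. In stages 1--3 it goes to the hub along the reverse of the minimal route from hub to home. In stages 4--6 it follows the union of the minimal routes from the hub to $R_w$, one copy being sent on each arc in each stage.

Let $\nu(X)$ be the expected number of entries $w$ for which $R_w$ meets $X$. Let $\Gamma(v)$ be the union of the at most $K$ drawers reached by the global links of $v$. The loads in stages 4--6 are at most
\begin{equation}
\begin{array}{lll}
\textrm{(i)}&\nu(\Gamma(v))/P&\textrm{on a first hop }u\to v,\\[2pt]
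\textrm{(ii)}&\nu(\Delta)/(KM)&\textrm{on a global arc into the drawer }\Delta,\\[2pt]
\textrm{(iii)}&(1+o(1))\nu(v)/M&\textrm{on a last hop }u\to v.
\end{array}\label{eq:hub}
\end{equation}
Indeed, in (i) the hub must be $u$. In (ii) it must lie in the drawer of the tail. In (iii) it must be one of the at most $KM+1$ routers of $\Gamma(u)\cup\{u\}$.

The same bounds apply to stages 1--3, with arcs reversed and the home as the only target. There $\nu(X)\le6|X|n^2/P$. The resulting loads are $O(n^2/(PM))=o(\tau_3n^2)$ on local arcs and $O(n^2/(PK))=o(\tau_1n^2)$ on global arcs. These are negligible.

\step{Case 1: $K/M\to0$.} The wiring is arbitrary in this case. Take $Q=\cb{KM}\times\cb{M}$. Label $KM$ drawers, and label the routers within each drawer. Every drawer is then a cube. Let $R_w$ be the set of users of $w$. Then
$$\nu(v)\le s,\qquad\nu(\Delta)\le M^{2/3}s,\qquad\nu(\Gamma(v))\le KM^{2/3}s.$$
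By (\ref{eq:tau}), load (ii) is at most $(1+o(1))\tau_1n^2$, and load (iii) is at most $(1+o(1))s/M=(1+o(1))\tau_2n^2$. These fall on different arcs. Load (i) is at most $s/M^{4/3}$ and is negligible.

\step{Case 2: $K/M\to\kappa\in(0,\infty)$.} Take $Q=\cb K\times\cb M\times\cb M$ and label the values of $c$, $d$ and $p$ separately. Now every drawer and every column is a cube.

With probability $M/(K+M)$ an entry is routed as in Case 1. For these entries load (iii) is at most $(1+o(1))s/(K+M)$, while (i) and (ii) are $O(s/M^{4/3})$.

Otherwise the entry picks $c'$ uniformly at random. For each column $(*,d,p)$ which uses it, the router $(c',p,d)$ is put in $R_w$. Stage 7 is
$$(c',p,d)\stackrel g\longrightarrow(c,d,p)\qquad\textrm{for every user }(c,d,p).$$
The load of this stage on a global arc is at most $\frac K{K+M}\cdot\frac sK=\frac s{K+M}$. A column uses at most $K^{2/3}s$ entries, so these entries contribute at most $|X|s/K^{1/3}$ to $\nu(X)$. Their contribution to each load in (\ref{eq:hub}) is therefore $O(s/M^{4/3})$. Altogether every arc, local or global, has load at most $(1+o(1))\tau_2n^2$.

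\step{Case 3: $K/M\to\infty$.} Here whole bundles are made into cubes. Put $t=\lfloor M^{1/6}\rfloor$ and $g=\lfloor M/t^3\rfloor$. Choose an ordered list of $g$ disjoint classes of $t^3$ residues mod $M$, and take
$$Q=\cb{g(g-1)/2}\times\cb{t^3}\times\cb{t^3}\times\cb{2K}.$$
Then $|Q|^3=(1-o(1))P$. Label the unordered pairs of distinct classes, the residues within each class, and the routers within each bundle of size $2K$. Suppose $d$ and $p$ lie in different classes, with the class of $d$ first. A router in the bundle $\{d,p\}$ is given the label of that pair of classes, the label of $d$, the label of $p$, and its own label within the bundle. All other routers are inactive.

Every bundle is a cube, so it uses at most $s'=(2K)^{2/3}s$ entries. Moreover, if $p$ is fixed and $d$ runs over one class, the bundles $\{d,p\}$ together form a cube. It uses at most $t^2s'$ entries. Hence all the bundles containing a given residue $p$ together use at most $gt^2s'\le Ms'/t$ entries.

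In each bundle which uses $w$, pick a uniformly random router $x$ and a uniformly random router $y$ in the opposite column. Put $x$ in $R_w$. In stage 7, $x$ sends $w$ to $y$ and to the users in the column of $y$. In stage 8, $y$ sends it to the users in the column of $x$. For an arc $u\to v$ of the bundle, $u\in\{x,y\}$ with probability $1/K$, and $(u,v)=(x,y)$ with probability $1/(2K^2)$. The load of these two stages is thus at most
$$s/K+s'/(2K^2)=(1+o(1))\tau_2n^2.$$

Next, $\nu(v)\le s'/(2K)$. So load (iii) is at most $(1+o(1))s'/(2KM)=(1+o(1))\tau_3n^2$, and load (ii) is at most $s'/(2K^2)$, which is negligible. Finally $\Gamma(c,d,p)\subseteq(*,p,*)$, and this set is covered by the bundles containing $p$. So load (i) is at most $Ms'/(tP)=s'/(tKM)$, which is negligible. Global arcs have load at most $(\tau_2+o(\tau))n^2$, and local arcs at most $(\tau_3+o(\tau))n^2$.
\qed

The largest of the three terms is found from
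$$\frac{\tau_1}{\tau_2}=\frac{M^{2/3}}K+\frac1{M^{1/3}},\qquad\frac{\tau_3}{\tau_2}=\frac{K^{2/3}}{2^{1/3}M}+\frac1{(2K)^{1/3}}.$$
Suppose $\tau n^2\gg\log P$ and consider balanced classical algorithms. If $M^{2/3}\le K\le\sqrt2M^{3/2}$, then $\tau=(1+o(1))\tau_2$, so $D3(K,M)$ is asymptotically as fast as any network of $P$ routers of degree $K+M$. If $K=o(M)$, then $\tau=\max(\tau_1,\tau_2)$ for large $M$, so the optimum is $(3+o(1))\tau n^2$ for every wiring.

The table lists leading terms of network times. The last three lines are the optima given by Theorems \ref{th:low} and \ref{th:up}.
$$
\begin{array}{ll}
\textrm{Draper, on }D3(K,M)\textrm{ with $K$ a square}&4n^2/P^{1/2}\\[3pt]
\textrm{3D algorithm, one port at a time, no contention}&3n^2/P^{2/3}\\[3pt]
D3(K,M),\ K\le M^{2/3}&3n^2/(KM)^{5/3}\\[3pt]
D3(K,M),\ M^{2/3}\le K\le\sqrt2M^{3/2}&3n^2/((K+M)P^{2/3})\\[3pt]
D3(K,M),\ K\ge\sqrt2M^{3/2}&3n^2/(2^{1/3}KM^{7/3})
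\end{array}
$$
For $K=M$ the gain over \cite{four} is of order $\sqrt P$. For $K\ge M$ and $n=\sqrt P$, Theorem \ref{th:up} takes $O(\log P)$ steps where \cite[Theorem 1]{four} takes $\sqrt P$ rounds. Draper's algorithm works in place, whereas this one replicates the matrices.

The grid $Q^3$ is that of the 3D algorithm of Dekel, Nassimi and Sahni \cite{DNS} and Aggarwal, Chandra and Snir \cite{ACS}. Irony, Toledo and Tiskin \cite{ITT} introduced the use of property 2. Al Daas, Ballard, Grigori, Kumar and Rouse \cite{ABGKR} proved that the constant $3$ is tight for the number of words communicated by one processor of a contention-free network. Applying such bounds to sets of processors, so as to account for link contention, is due to Ballard et al.\ \cite{cont}, who treat tori, meshes, fat-trees and hypercubes. Theorem \ref{th:low} adapts that idea. The new point in this section is that three partitions give the exact leading term for every $K$.

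In the routing, the random hub is Valiant's \cite{Val}, the random delays follow Leighton, Maggs and Rao \cite{LMR}, and stages 4--6 are a pruned form of Draper's depth three broadcast tree. Multicasts which use all ports were applied to matrix products on tori in \cite{SBD}.

\section{The Randomly Wired Dragonfly}
In Cases 2 and 3, almost every global hop delivers an entry to a router which uses it. This is possible because the routers of a column have their global neighbors in common. The next theorem shows that a typical wiring cannot imitate this. When $K$ and $M$ are comparable, $\theta=1/2$ may be taken, and a global port is worth at most half a local one.

Let $b$ divide $n$ and cut the indices into $b$ equal intervals. An algorithm is \emph{$b$-blocked} if each of the $b^3$ block products is formed at a single router. The placement of these block products and the routes of individual entries are unrestricted. Every classical algorithm is $n$-blocked.

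\begin{theorem}\label{th:rand}
Fix $1/2\le\theta<1$ and $0<\eps<1/10$. Suppose that
$$M=O(K),\qquad K\le P^{2\theta/3+o(1)},\qquad m^2\ge K,$$
and let $b=o(Kq)$ be a given divisor of $n$. All but a fraction $\exp(-\Omega(PK\log P))$ of the wirings, on $KM$ drawers or on $KM+1$ drawers, have the following property. Every $b$-blocked classical algorithm in which no router forms more than $(1+\eps)n^3/P$ products has, for every choice of homes,
\begin{equation}T\ge\frac{(3-23\eps)\,n^2}{(M+\theta K)P^{2/3}}.\label{eq:rand}\end{equation}
In particular, if $n=o(Kq)$, the assumption that the algorithm is blocked can be dropped.
\end{theorem}
\proof
The first three steps extract a configuration of global links from any algorithm violating (\ref{eq:rand}). The fourth shows that a random wiring is very unlikely to contain such a configuration. Implied constants may depend on $\eps$, $\theta$ and the bound on $M/K$.

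Suppose (\ref{eq:rand}) fails for some algorithm on some wiring. Then $T\le T_0$, where $T_0=6m^2/K\ge6$. Note that $Pm^3=n^3$ and $Pm^2=qn^2$.

\step{Step 1. Each router works mostly with $O(m)$ indices.} By property 1, a router $v$ uses at most $2T(K+M)+6n^2/P\le\beta m^2$ entries, for a constant $\beta$. Let $x_i$ be the number of these entries having $i$ as a row or column index. Then $\sum_ix_i\le2\beta m^2$. A product involving the index $i$ has two entries which contain $i$, and these two determine it. So $v$ forms at most $x_i^2$ such products. Put
$$I_v=\{i:x_i\ge\eps m/(2\beta)\},\qquad R=4\beta^2/\eps.$$
Then $|I_v|\le Rm$, and at most $\sum_{i\notin I_v}x_i^2\le\eps m^3$ products at $v$ have an index outside $I_v$. The number $x_i$ is constant on each of the $b$ intervals. Hence $I_v$ is a union of at most $Rb/q$ intervals.

For an entry $w$ in position $(i,j)$ of its matrix, let
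$$S_w=\{v:i,j\in I_v\}.$$
Over the entries of one matrix, $\sum_w|S_w|=\sum_v|I_v|^2\le R^2qn^2$. Call $w$ \emph{light} if $|S_w|\le R^2q/\eps$. At most $3\eps n^2$ entries are not light, and they occur in at most $3\eps n^3$ products.

Let $F_v$ count the products at $v$ whose indices all lie in $I_v$ and whose entries are all light. Then $\sum_vF_v\ge(1-4\eps)n^3$ and $F_v\le(1+\eps)m^3$. For light $w$, call the routers of $\mathcal T_w$ which lie in $S_w$ its \emph{terminals}, and let $k_w$ be their number. If $w$ occurs in a product counted by $F_v$, then $v$ is a terminal of $\mathcal T_w$. Property 2 therefore gives
\begin{equation}\sum_{w\textrm{ light}}k_w\ge3\sum_vF_v^{2/3}\ge\frac{3(1-4\eps)n^3}{(1+\eps)^{1/3}m}\ge(3-15\eps)Pm^2.\label{eq:term}\end{equation}

\step{Step 2. Many small global subtrees are rich in terminals.} Let $L=\lceil1/\eps\rceil$. Any tree can be cut into link-disjoint subtrees, called \emph{pieces}, with fewer than $2L$ links each, so that all but one have at least $L$ links. To see this, root the tree and take a lowest vertex with at least $L$ links below it. Each branch descending from that vertex has at most $L$ links. So some of these branches together have between $L$ and $2L-1$ links. Remove them as a piece and repeat. What finally remains, possibly a single vertex, is the last piece.

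Let $w$ be light, and let $\mathcal T_w$ have $\ell_w$ local and $g_w$ global links. Delete the local links and cut each of the $\ell_w+1$ components as above. This gives at most $\ell_w+1+\eps g_w$ pieces, which cover all terminals. Call a piece with $f$ links \emph{rich} if it has more than $1+\theta f$ terminals. A rich piece has at least one link and at most $2L$ terminals. If $w$ has $r_w$ rich pieces, then
$$k_w\le\ell_w+1+(\theta+\eps)g_w+2Lr_w.$$
By property 1, $\sum\ell_w\le PMT$ and $\sum g_w\le PKT\le6Pm^2$. Also $3n^2\le\eps Pm^2$ for large $M$. Therefore
$$\sum k_w\le PT(M+\theta K)+7\eps Pm^2+2L\sum r_w.$$
The first term on the right is less than $(3-23\eps)Pm^2$, because (\ref{eq:rand}) fails. Comparison with (\ref{eq:term}) gives
\begin{equation}\sum r_w\ge\eps Pm^2/(2L).\label{eq:rich}\end{equation}

\step{Step 3. A few entries supply many disjoint rich pieces.} Select each light entry independently with probability $\sigma=1/(8LT_0)$. A rich piece shares links with the trees of at most $4LT_0$ other entries. Keep the piece if its own entry is selected and none of those others is. This happens with probability at least $\sigma/2$.

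Let $X$ be the number of pieces kept and $Y$ the number of entries selected. The pieces kept are link-disjoint, so $X\le PK$. Put $\eta=\eps/(384L^2)$. By (\ref{eq:rich}) and the choice of $\sigma$,
$$\mathbb EX\ge2\eta PK,\qquad\mathbb EY\le3n^2\sigma\le q^2K.$$
By Markov's inequality, the outcomes with $Y>q^2K/\eta$ contribute at most $\eta PK$ to $\mathbb EX$. Hence there is a set $W$ of at most $q^2K/\eta$ light entries whose trees contain at least $\eta PK$ pairwise link-disjoint rich pieces.

\step{Step 4. Few wirings allow this.} Choose the wiring uniformly at random. Any $j$ distinct pairs of routers are all global links with probability at most $\rho^j$, where
$$\rho=e^2/M^2=O(K/P).$$
Indeed, the probability is zero if a pair lies in one drawer or if two pairs join the same two drawers. Otherwise each pair imposes one condition on each of two drawers, namely that a given drawer be attached at a given router. The drawers choose their injections independently. A drawer meets $t$ such conditions with probability at most
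$$\frac{K^t}{KM(KM-1)\cdots(KM-t+1)}\le\left(\frac eM\right)^t,$$
since $N(N-1)\cdots(N-t+1)\ge(N!)^{t/N}\ge(N/e)^t$.

Now fix, without reference to the wiring, sets $I_v$ which are unions of at most $Rb/q$ intervals. They determine the sets $S_w$ and the light entries. Both depend only on which of the $3b^2$ matrix blocks contains $w$. Fix also a collection of at most $q^2K/\eta$ light blocks, to serve as the blocks which meet $W$. Since $b/q=o(K)$, $q^2=o(P)$ and $\log b=O(\log P)$, the number of ways to fix these data is at most
\begin{equation}(b+1)^{PRb/q}\,(3b^2+1)^{q^2K/\eta}=\exp(o(PK\log P)).\label{eq:count}\end{equation}

For $1\le f<2L$ put $k(f)=\lfloor\theta f\rfloor+2$. This is the least integer exceeding $1+\theta f$, and it is at most $f+1$. A \emph{candidate} is a tree with $f$ edges in the complete graph on the routers, having at least $k(f)$ vertices in the set $S_w$ of one of the fixed blocks. Each such set has size $O(q)$, and there are $O(1)$ shapes of tree. So the number of candidates with $f$ edges is
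$$O\left(q^2K\cdot q^{k(f)}P^{f+1-k(f)}\right).$$
Let $\mu$ be the sum of $\rho^f$ over all candidates. Using $P=q^3$ and $K\le q^{2\theta+o(1)}$,
$$\mu=O\Big(PK\sum_fq^{-2(k(f)-1)}K^f\Big)\le PK\sum_fq^{-2(k(f)-1-\theta f)+o(1)}\le PK\cdot P^{-\zeta}$$
for a constant $\zeta>0$ and large $M$. The last inequality holds because the finitely many numbers $k(f)-1-\theta f$ are positive constants.

Put $x=\lceil\eta PK\rceil$. For $x$ given edge-disjoint candidates, the probability that all their edges are global links is at most the product of their weights $\rho^f$. So the wiring contains $x$ edge-disjoint candidates with probability at most
$$\mu^x/x!\le(e\mu/x)^x=\exp(-\Omega(PK\log P)).$$
This bound keeps its form when multiplied by (\ref{eq:count}). By Step 3, a wiring on which (\ref{eq:rand}) fails contains $x$ edge-disjoint candidates for some choice of the data.
\qed

Suppose $K/M\to\kappa\in(0,\infty)$ and $\sqrt{P\log P}\ll n\ll P^{2/3}$. Then $K$ is of order $q$ and $\tau n^2\gg\log P$. Theorem \ref{th:up} applies, and so does Theorem \ref{th:rand} with $\theta=1/2$ and $b=n$. For balanced classical algorithms, almost every Dragonfly is therefore slower than $D3(K,M)$ by a factor of at least
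$$\frac{M+K}{M+K/2}-o(1)=\frac{2+2\kappa}{2+\kappa}-o(1).$$
For $K=M$ the times are $(\frac32+o(1))n^2/P$ and at least $(2-o(1))n^2/P$. For larger $n$ the same gap holds against $b$-blocked algorithms with $b\ll P^{2/3}$. The 3D algorithm uses only about $P^{1/3}$ intervals. If instead $M\ll K\le M^{1+o(1)}$ and $q\sqrt{K\log P}\ll n\ll qK$, the factor is at least $2-o(1)$.

Hastings et al.\ \cite{Has} compare particular Dragonfly wirings by bisection bandwidth. The contention bounds of \cite{cont} and of Oltchik and Schwartz \cite{OS} rest on sets of routers with few outgoing links. Theorem \ref{th:rand} needs no such set. It bounds the number of hops spent for each useful delivery. It also lends support to the view of \cite{four} that the Swapped Dragonfly is better suited to this algorithm than a fully populated one. However, the network $MDF(K,M)$ of \cite{four} is one particular wiring, and a statement about almost all wirings does not decide that case.

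\section{Conclusion}
The following has been proved for balanced classical algorithms with unrestricted memory, when $M\to\infty$, $n^2\ge P$ and $\tau n^2\gg\log P$.
\begin{enumerate}
\item The least network time of an $n\times n$ product on $D3(K,M)$ is $(3+o(1))\tau n^2$. The bottleneck moves from drawers to routers near $K=M^{2/3}$, and from routers to bundles near $K=\sqrt2M^{3/2}$.
\item Between these two values, no network built from $P$ routers of degree $K+M$ is asymptotically faster.
\item If $K=o(M)$, the wiring does not affect the leading term.
\item If $K$ and $M$ are comparable and $n\ll P^{2/3}$, the swapped wiring is faster than almost every wiring by a constant factor.
\end{enumerate}
Without balance the constant in result 1 lies between $4^{2/3}>2.51$ and $3$, and its value is not determined here. It is also left open whether Theorem \ref{th:rand} is sharp, and whether its gap persists for very large $n$ when the algorithm is not blocked. The lower bounds do not apply to algorithms of Strassen's type.

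\end{document}
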